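# A Comparison Theorem for Commuting Markov Generators and Dimension-Free Bounds for Bessel Approximation in $L^p$, $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bounds for reproducing kernel Hilbert space (RKHS) approximation rest on the equivalence of a $K$-functional and a modulus of smoothness. In $L^2$ this equivalence is a pointwise comparison of two symbols. We show that for positive contractive operators the same comparison decides the question in every $L^p$, $1<p<\infty$. If $-A$ and $-B$ generate commuting semigroups of positive operators that contract $L^1$ and $L^\infty$, then an inequality $\|Bf\|_q\le M\|Af\|_q$ for one $q\in(1,\infty)$ implies $\|Bf\|_p\le C_{p,q}M\|Af\|_p$ for all $p\in(1,\infty)$. For self-adjoint semigroups and $q=2$ one may take $C_{p,2}=10p^2/(p-1)$, which has the optimal order. This gives a necessary and sufficient condition for strong converse inequalities in these spaces. For Bessel translations of order $\alpha\ge0$ we obtain such inequalities for moduli of every positive order, with constants independent of $\alpha$, and Jackson inequalities for a class of Sobolev-type kernels. Dimension-free versions hold for averages over spheres and isotropic convex bodies. The uniformity in $\alpha$ fails for $p=1$ and $p=\infty$.

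**Keywords:** Fourier–Bessel transform; $K$-functional; modulus of smoothness; strong converse inequality; semigroup of operators; Fourier multiplier; reproducing kernel Hilbert space

## 1. Introduction

The learning rate of a kernel method is limited by how well balls of the kernel space approximate the target. Let $L_K$ be the integral operator of a positive definite kernel on $L^2(\mu)$, and let $\mathcal H_K=L_K^{1/2}(L^2)$ be its RKHS. The relevant quantities are

$$I(f,\gamma)=\inf_{\|g\|_K\le\gamma}\|f-g\|_2,\qquad D_K(f,t)=\inf_{g\in\mathcal H_K}\big(\|f-g\|_2+t\|g\|_K\big).\tag{1}$$

Smale and Zhou [1] related their decay to interpolation spaces. Sheng and Wang [2] described $D_K$ by moduli of smoothness. Tian, Sheng and Wang [3] treated kernels given by Fourier–Bessel series and transforms, using a theorem of Ditzian and Ivanov [4] on analytic semigroups. Their results are in $L^2$, and their modulus is a first-order difference of a semigroup built from the kernel itself. They ask for moduli of higher order.

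The natural modulus in the Bessel setting is $\|(I-T_h)^rf\|_p$, where $T_h$ is the generalized translation. A bound for a $K$-functional by such a quantity, at a single step $h$, is a strong converse inequality of type A [4]. Inequalities of this type have been proved for many particular operators. Examples are Euclidean and spherical averages [5,6], translations of Bessel and Dunkl type [7], and Bernstein–Durrmeyer operators [8,9]. The constants there are allowed to depend on the dimension or the weight.

In $L^2$ all these inequalities follow from Plancherel's formula, once a quotient of two symbols is known to be bounded. In $L^p$ the comparison principle of Shapiro and Trigub [10,11] requires this quotient to be a multiplier. That is usually checked through derivatives of the symbols or through Bernstein and Voronovskaya estimates.

The present paper shows that this extra work is unnecessary for commuting positive contractions when $1<p<\infty$. For example, if $\nu_1,\nu_2$ are arbitrary probability measures on $\mathbb R^d$, then

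$$|1-\widehat\nu_1|\le M|1-\widehat\nu_2|\quad\Longrightarrow\quad\|f-\nu_1*f\|_p\le C_pM\,\|f-\nu_2*f\|_p.\tag{2}$$

No smoothness, symmetry or moment condition is needed, and $C_p$ depends only on $p$.

Section 2 contains the notation and three lemmas. Section 3 states the comparison theorems. Section 4 applies them to Bessel translations, kernel spaces and other averages. The proofs are in Section 5, and Section 6 discusses related work and the limits of the results. Two classical tools are recalled in Appendix A.

## 2. Preliminaries

Let $(X,\mu)$ be a $\sigma$-finite measure space. The spaces $L^p=L^p(\mu)$ are complex, and $p'=p/(p-1)$. We write $u\sim v$ if $C^{-1}v\le u\le Cv$.

A *Markov operator* is a positivity preserving linear operator $T$ on $L^2$ such that $\|Tf\|_p\le\|f\|_p$ for $f\in L^2\cap L^p$ and $p=1,\infty$. We do not require $T1=1$. We call $A$ a *Markov generator* if $e^{-tA}$ is a strongly continuous semigroup of Markov operators on $L^2$. The semigroup then acts consistently on all $L^p$, $1<p<\infty$, with generators $-A_p$. We usually omit the subscript. *Symmetric* means self-adjoint on $L^2$. Two generators *commute* if their semigroups do.

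If $T$ is a Markov operator, then $I-T$ is a Markov generator, because $e^{-t(I-T)}=e^{-t}\sum_kt^kT^k/k!$. Its fractional powers are given by the absolutely convergent series

$$(I-T)^r=\sum_{j\ge0}\binom rj(-T)^j,\qquad r>0.$$

If $A$ is a Markov generator, then $R_t=(I+tA)^{-1}$ is a Markov operator. Its powers $R_t^r$ are contractions with range $\mathcal D(A^r)$, and

$$(I-R_t)^r=t^rA^rR_t^r\tag{3}$$

(see Section 3.1 of [12]). Define

$$\mathcal K_r(f,t)_p=\inf_{g\in\mathcal D(A_p^r)}\big(\|f-g\|_p+t^r\|A^rg\|_p\big),\qquad \omega_r(f,T)_p=\|(I-T)^rf\|_p.$$

The first two lemmas are standard. We prove them to make clear what the constants depend on.

**Lemma 1.** *Let $-A$ generate a strongly continuous contraction semigroup on a Banach space, and let $r,t>0$. With constants depending only on $r$,*

(i) $\mathcal K_r(f,t)\sim\|(I-R_t)^rf\|$, *and for $r=1$ each side is at most twice the other;*

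(ii) $\|(I+tA)^rg\|\sim\|g\|+t^r\|A^rg\|$ *for $g\in\mathcal D(A^r)$.*

For a symmetric Markov generator put $\mathcal E_A(f,g)=\langle A^{1/2}f,A^{1/2}g\rangle$ and $\mathcal E_A(f)=\mathcal E_A(f,f)$. Let $Q=[0,1]^2$.

**Lemma 2.** *Let $A$ be a symmetric Markov generator. Let $F_j,G_j$ be finitely many real Lipschitz functions on $Q$ that vanish at the origin and satisfy*

$$\sum_j\big(F_j(\xi)-F_j(\eta)\big)\big(G_j(\xi)-G_j(\eta)\big)\ge0,\qquad\xi,\eta\in Q.$$

*If $u,v\in\mathcal D(A^{1/2})$ and $U=(u,v)$ takes values in $Q$, then $F_j(U),G_j(U)\in\mathcal D(A^{1/2})$ and $\sum_j\mathcal E_A(F_j(U),G_j(U))\ge0$.*

We now recall the Bessel setting [13]. Let $\alpha\ge0$ and $d\mu_\alpha=x^{2\alpha+1}dx/(2^\alpha\Gamma(\alpha+1))$ on $\mathbb R_+$. Let $Y$ be a random variable with density proportional to $(1-y^2)^{\alpha-1/2}$ on $(-1,1)$. The normalized Bessel function and the generalized translation are

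$$j_\alpha(z)=\mathbb E\cos(zY),\qquad T_hf(x)=\mathbb Ef\big(\sqrt{x^2+h^2-2xhY}\big).\tag{4}$$

The Fourier–Bessel transform $\mathcal F_Bf(\lambda)=\int f(x)j_\alpha(\lambda x)\,d\mu_\alpha(x)$ is unitary on $L^2(\mu_\alpha)$. The translation $T_h$ is a symmetric Markov operator with symbol $j_\alpha(h\lambda)$. With

$$l_\alpha=\frac{d^2}{dx^2}+\frac{2\alpha+1}{x}\frac d{dx},$$

the operator $-l_\alpha$ is a symmetric Markov generator with symbol $\lambda^2$. Its semigroup is also strongly continuous on $L^1(\mu_\alpha)$ and on $C_0[0,\infty)$.

**Lemma 3.** *For $\alpha\ge0$, $z\ge0$ and $x=z^2/(4\alpha+4)$,*

$$\tfrac1{14}\min(1,x)\le1-j_\alpha(z)\le2\min(1,x).$$

## 3. Comparison Estimates for Markov Generators

An inequality $\|B^bf\|_p\le M\|A^af\|_p$ will always mean that $\mathcal D(A_p^a)\subset\mathcal D(B_p^b)$ and that the bound holds on $\mathcal D(A_p^a)$.

**Theorem 1.** *Let $A,B$ be commuting Markov generators, and let $a,b,M>0$ and $1<q<\infty$. Suppose that*

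$$\|B^bf\|_q\le M\|A^af\|_q.$$

*Then for all $1<p<\infty$ and $r>0$,*

$$\|B^{br}f\|_p\le CM^r\|A^{ar}f\|_p,\tag{5}$$

*where $C$ depends only on $p,q,a,b,r$.*

For symmetric generators a different argument gives the optimal growth in $p$. It rests on the following estimate, in which $A$ and $B$ need not commute.

**Proposition 1.** *Let $A,B$ be symmetric Markov generators with $\mathcal D(A^{1/2})\subset\mathcal D(B^{1/2})$ and $\mathcal E_B\le M\mathcal E_A$. If $0<\mu(F)\le\mu(E)<\infty$, then*

$$2\int_0^\infty\big|\mathcal E_B(e^{-tA}1_E,e^{-tA}1_F)\big|\,dt\le5M\mu(F)\Big(1+\log\frac{\mu(E)}{\mu(F)}\Big).\tag{6}$$

**Theorem 2.** *Let $A,B$ be commuting symmetric Markov generators with $\|Bf\|_2\le M\|Af\|_2$. Then*

$$\|Bf\|_p\le10\,pp'M\,\|Af\|_p,\qquad1<p<\infty.\tag{7}$$

*The order $pp'$ cannot be improved, either as $p\to1$ or as $p\to\infty$.*

A continuous function $\psi:\mathbb R^d\to\mathbb C$ is *negative definite* if each $e^{-t\psi}$, $t>0$, is the Fourier transform of a positive measure of mass at most one. The multiplier $\psi(D)$ is then a Markov generator. Theorem 1 and Plancherel's formula give the following result, which contains (2).

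**Corollary 1.** *Let $\psi_1,\psi_2$ be continuous negative definite functions on $\mathbb R^d$, and let $a,b>0$ and $1<p<\infty$. Then*

$$\|\psi_1(D)^bf\|_p\le C\|\psi_2(D)^af\|_p$$

*holds for some $C$ if and only if $|\psi_1|^b\le M|\psi_2|^a$ for some $M$. The least $C$ and the least $M$ are equivalent, with constants depending only on $p,a,b$.*

We next turn to moduli of smoothness.

**Theorem 3.** *Let $A$ be a Markov generator, let $T$ be a Markov operator commuting with its semigroup, and let $t,M>0$. Suppose that one of the inequalities*

$$\omega_r(f,T)_p\le CM^r\,\mathcal K_r(f,t)_p,\qquad\mathcal K_r(f,t)_p\le CM^r\,\omega_r(f,T)_p\qquad(f\in L^p)\tag{8}$$

*holds with $C=1$ for one pair $(p,r)=(q,a)\in(1,\infty)\times(0,\infty)$. Then it holds for every pair $(p,r)$ in this range, with $C$ depending only on $p,r,q,a$.*

**Corollary 2.** *In the setting of Theorem 3, suppose that a unitary map of $L^2$ onto another $L^2$ space turns $A$ and $T$ into multiplication by $\psi$ and $m$. Put*

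$$M_1=\operatorname*{ess\,sup}\frac{|1-m|}{\min(1,t|\psi|)},\qquad M_2=\operatorname*{ess\,sup}\frac{\min(1,t|\psi|)}{|1-m|},$$

*where $0/0=0$. For $1<p<\infty$ and $r>0$, the least constants in*

$$\omega_r(f,T)_p\le C_1\mathcal K_r(f,t)_p,\qquad\mathcal K_r(f,t)_p\le C_2\,\omega_r(f,T)_p$$

*satisfy $C_i\sim M_i^r$, with constants depending only on $p,r$. In particular, $C_i$ is finite exactly when $M_i$ is.*

Corollary 2 applies equally to Fourier–Bessel series, Fourier–Bessel transforms and other orthogonal expansions. The expansion need not converge in $L^p$.

## 4. Two-Sided Estimates with the Fourier–Bessel Transform

We first take $\mu=\mu_\alpha$ and $A=-l_\alpha$, and write $\tau=h^2/(4\alpha+4)$.

**Theorem 4.** *Let $\alpha\ge0$, $1<p<\infty$ and $r,h>0$. For $f\in L^p(\mu_\alpha)$,*

$$\|(I-T_h)^rf\|_p\sim\inf_g\big(\|f-g\|_p+\tau^r\|(-l_\alpha)^rg\|_p\big),\tag{9}$$

*with constants depending only on $p$ and $r$. Moreover,*

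$$\mathcal K_1(f,\tau)_p\le280\,pp'\,\|f-T_hf\|_p.\tag{10}$$

The range of $p$ cannot be enlarged.

**Proposition 2.** *There are absolute constants $c,\alpha_0>0$ with the following property. Let $\alpha\ge\alpha_0$ and $h>0$. If $\mathcal K_1(f,\tau)\le\kappa\|f-T_hf\|$ holds on $L^1(\mu_\alpha)$ or on $C_0[0,\infty)$, then $\kappa\ge c\sqrt\alpha$.*

We now return to problem (1).

**Assumption 1.** *Let $s>1/2$, $a>0$ and $L\ge1$. The function $\psi>0$ is the Fourier–Bessel symbol of a symmetric Markov generator $\Psi$, and*

$$L^{-1}(1+\lambda^2)^{s/2}\le\psi(\lambda)^a\le L(1+\lambda^2)^{s/2}.$$

No derivatives of $\psi$ are involved. The Matérn kernels correspond to $\psi=1+\lambda^2$ and $a=s/2$. Since $j_\alpha(z)=O(z^{-\alpha-1/2})$, the formula

$$K(x,y)=\int_0^\infty\psi(\lambda)^{-2a}j_\alpha(\lambda x)j_\alpha(\lambda y)\,d\mu_\alpha(\lambda)$$

defines a kernel on $(0,\infty)$. Its RKHS norm is $\|\Psi^ag\|_2$. Put $\|g\|_{K,p}=\|\Psi^ag\|_p$ on $\mathcal D(\Psi_p^a)$. Define $I(f,\gamma)_p$ and $D_K(f,t)_p$ as in (1), using $\|\cdot\|_p$ and $\|\cdot\|_{K,p}$.

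**Theorem 5.** *Let $\alpha\ge0$ and $1<p<\infty$, and let Assumption 1 hold. Put $h(t)=2\sqrt{\alpha+1}\,t^{1/s}$. For $f\in L^p(\mu_\alpha)$,*

$$D_K(f,t)_p\sim\|(I-T_{h(t)})^{s/2}f\|_p+t\|f\|_p,\qquad0<t\le1.\tag{11}$$

*For $\gamma\ge\|f\|_p>0$ and $t=\|f\|_p/\gamma$,*

$$I(f,\gamma)_p\le C\big(\|(I-T_{h(t)})^{s/2}f\|_p+t\|f\|_p\big).\tag{12}$$

*The constants depend only on $p,s,a,L$. For $0<\theta<1$, one has $I(f,\gamma)_p=O(\gamma^{-\theta/(1-\theta)})$ as $\gamma\to\infty$ if and only if $\|(I-T_h)^{s/2}f\|_p=O(h^{s\theta})$ as $h\to0$.*

When $\alpha=d/2-1$, the translation $T_h$ is the spherical mean acting on radial functions in $\mathbb R^d$. The next result treats arbitrary functions and more general averages.

**Corollary 3.** *Let $\nu$ be a probability measure on $\mathbb R^d$ with mean zero and identity covariance, and let $V_hf(x)=\int f(x-hy)\,d\nu(y)$. Fix $1<p<\infty$ and $r>0$. The equivalence*

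$$\|(I-V_h)^rf\|_p\sim\inf_g\big(\|f-g\|_p+h^{2r}\|(-\Delta)^rg\|_p\big),\qquad f\in L^p(\mathbb R^d),\ h>0,$$

*holds if and only if $\inf_{|\xi|\ge1}|1-\widehat\nu(\xi)|>0$. It holds with constants depending only on $p,r$ in each of the following cases:*

(i) *$d\ge2$ and $\nu$ is uniform on the sphere of radius $\sqrt d$;*

(ii) *$\nu$ is log-concave, for example uniform on a convex body.*

Our last application concerns a series expansion. Equip the $d$-simplex with the Dirichlet distribution with parameters $\kappa_0,\dots,\kappa_d>0$, and put $\sigma=\sum\kappa_i$. The Bernstein–Durrmeyer operator is

$$M_nf=\sum_\beta\frac{\langle f,b_\beta\rangle}{\langle1,b_\beta\rangle}\,b_\beta,$$

where the $b_\beta$ form the Bernstein basis of degree $n$. Let $A$ be the Jacobi operator, which multiplies the orthogonal polynomials of degree $k$ by $k(k+\sigma-1)$.

**Corollary 4.** *For $1<p<\infty$, $r>0$ and $n\ge1$,*

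$$\|(I-M_n)^rf\|_p\sim\mathcal K_r\big(f,(n+\sigma)^{-1}\big)_p.$$

*The constants depend only on $p,r$, and not on $n$, the dimension or the weight.*

## 5. Proofs

**Proof of Lemma 1.** Write $R=R_t$ and $n=\lfloor r\rfloor+1$. Choose polynomials with $x^nP_1(x)+(1-x)^nP_2(x)=1$. The operators

$$U=R^{n-r}P_1(R),\qquad V=(I-R)^{n-r}P_2(R)$$

have norms bounded in terms of $r$, and

$$I=UR^r+V(I-R)^r.\tag{13}$$

For $g\in\mathcal D(A^r)$, (3) gives

$$\|(I-R)^rf\|\le\sum_j\Big|\binom rj\Big|\,\|f-g\|+t^r\|A^rg\|.$$

Conversely, $g=R^rUf$ satisfies $f-g=V(I-R)^rf$ and $t^rA^rg=U(I-R)^rf$. For $r=1$ one can take $g=Rf$ instead, since $tARf=f-Rf$. This proves (i).

For (ii), put $f=(I+tA)^rg$. Then $g=R^rf$ and $t^rA^rg=(I-R)^rf$, while (13) gives $f=Ug+t^rVA^rg$. ∎

**Proof of Lemma 2.** Let $T=e^{-sA}$, and let $X_1,\dots,X_n$ be disjoint sets of finite measure. The numbers

$$k_{il}=\langle T1_{X_i},1_{X_l}\rangle=k_{li},\qquad k_i=\mu(X_i)-\sum_lk_{il}$$

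are nonnegative. For real $f=\sum a_i1_{X_i}$ and $g=\sum b_i1_{X_i}$,

$$\langle(I-T)f,g\rangle=\frac12\sum_{i,l}k_{il}(a_i-a_l)(b_i-b_l)+\sum_ik_ia_ib_i.$$

Apply the hypothesis to each term, with $\eta=0$ in the last sum. For simple $U$ we get

$$\sum_j\langle(I-T)F_j(U),G_j(U)\rangle\ge0.\tag{14}$$

By approximation in $L^2$, (14) holds for every square integrable $U$ with values in $Q$.

Recall that $f\in\mathcal D(A^{1/2})$ exactly when $s^{-1}\langle(I-e^{-sA})f,f\rangle$ is bounded in $s$. Apply (14) to the inequality $\operatorname{Lip}(F)^2|\xi-\eta|^2-(F(\xi)-F(\eta))^2\ge0$. It shows that $F(U)\in\mathcal D(A^{1/2})$ for every Lipschitz $F$ vanishing at the origin. Finally, divide (14) by $s$ and let $s\to0$. ∎

**Proof of Lemma 3.** We have $\mathbb EY^2=1/(2\alpha+2)$ and $\mathbb EY^4=3/((2\alpha+2)(2\alpha+4))$. Taylor's inequalities in (4) give

$$x-\frac{x^2}2\le1-j_\alpha(z)\le\min(x,2),\qquad j_\alpha'(z)^2\le\frac x{\alpha+1}\le x.$$

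This proves the upper bound, and also the lower bound for $x\le1/4$. By Bessel's equation,

$$(j_\alpha^2+j_\alpha'^2)'=-\frac{2(2\alpha+1)}z\,j_\alpha'^2\le0.$$

At $x=1/4$ we have $j_\alpha^2+j_\alpha'^2\le(25/32)^2+1/4<(13/14)^2$. Hence $|j_\alpha(z)|\le13/14$ for all $x\ge1/4$. ∎

**Proof of Theorem 1.** The idea is that a bounded quotient $S=B^bA^{-a}$ has bounded powers $S^k$ on $L^q$, while its imaginary powers are bounded on every reflexive $L^p$. Interpolating with $k$ large reaches any prescribed $p$.

Replacing $B$ by $M^{-1/b}B$, we may assume $M=1$. For $\varepsilon>0$ put

$$A_0=A+\varepsilon^{1/a}I,\qquad B_0=B+\varepsilon^{1/b}I.$$

By Lemma 1(ii) and the hypothesis,

$$\|B_0^bf\|_q\le C\big(\varepsilon\|f\|_q+\|A^af\|_q\big)\le C_0\|A_0^af\|_q,$$

where $C_0$ depends only on $a,b$. Thus $S=B_0^bA_0^{-a}$ has norm at most $C_0$ on $L^q$.

Choose an integer $k>r$ so large that, with $\theta=r/k$, the equation

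$$\frac1p=\frac{1-\theta}{p_0}+\frac\theta q$$

defines an exponent $p_0\in(1,\infty)$. Fix an integer $N>bk$. For $\eta>0$ put

$$J_\eta=(I+\eta A_0)^{-1}(I+\eta B_0)^{-N},\qquad F(z)=e^{z^2}B_0^{bkz}A_0^{-akz}J_\eta.$$

The commuting factors $B_0^{bkz}(I+\eta B_0)^{-N}$ and $A_0^{-akz}(I+\eta A_0)^{-1}$ are given by absolutely convergent Dunford integrals. They are therefore bounded and consistent on all reflexive Lebesgue spaces, and holomorphic near the strip $0\le\operatorname{Re}z\le1$. Their norms grow at most exponentially in $|\operatorname{Im}z|$. So $F$ is bounded on the strip for fixed $\varepsilon,\eta$.

The operator $J_\eta$ is a contraction, and commutativity gives $B_0^{bk}A_0^{-ak}J_\eta=S^kJ_\eta$. By Proposition A1,

$$\|F(iy)\|_{p_0\to p_0}\le c_{p_0}^2\,e^{-y^2+\pi(a+b)k|y|},$$

$$\|F(1+iy)\|_{q\to q}\le c_q^2\,C_0^k\,e^{1-y^2+\pi(a+b)k|y|}.$$

Both right sides are bounded independently of $y,\varepsilon,\eta$. Proposition A2 gives $\|F(\theta)\|_{p\to p}\le C$, with $C=C(p,q,a,b,r)$. Consequently,

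$$\|B_0^{br}J_\eta f\|_p\le C\|A_0^{ar}f\|_p,\qquad f\in\mathcal D(A_p^{ar}).$$

As $\eta\to0$, $J_\eta f\to f$ in $L^p$. The space $L^p$ is reflexive, and the graph of $B_0^{br}$ is weakly closed. Hence $f\in\mathcal D(B_p^{br})$ and $\|B_0^{br}f\|_p\le C\|A_0^{ar}f\|_p$. Lemma 1(ii) now gives

$$\|B^{br}f\|_p\le C\big(\varepsilon^r\|f\|_p+\|A^{ar}f\|_p\big).$$

Let $\varepsilon\to0$. ∎

**Proof of Proposition 1.** Put $\varepsilon=\mu(F)/\mu(E)\le1$. For $(u,v)\in Q$ write $w=v+\varepsilon$, and define

$$W(u,v)=w\log\frac w\varepsilon-v+\frac{u^2w}8,\qquad\Phi(u,v)=\sqrt w\,e^{iu/4}-\sqrt\varepsilon.$$

Both functions are smooth on $Q$, and $W\ge0$. The functions $W$, $\nabla W$ and $\Phi$ vanish at the origin. We claim that for $\xi=(u,v)$ and $\tilde\xi=(\tilde u,\tilde v)$ in $Q$,

$$\frac25|u-\tilde u|\,|v-\tilde v|\ \le\ 2|\Phi(\xi)-\Phi(\tilde\xi)|^2\ \le\ \big(\nabla W(\xi)-\nabla W(\tilde\xi)\big)\cdot(\xi-\tilde\xi).\tag{15}$$

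For the first inequality, put $\varphi=(u-\tilde u)/4$. Since $(w+\tilde w)^2=4w\tilde w+(w-\tilde w)^2$, the Cauchy–Schwarz inequality gives

$$|\Phi(\xi)-\Phi(\tilde\xi)|^2=w+\tilde w-2\sqrt{w\tilde w}\cos\varphi\ge|w-\tilde w|\,|\sin\varphi|.$$

Also $|\sin\varphi|\ge|u-\tilde u|/5$, because $|u-\tilde u|\le1$.

For the second inequality, the Hessian of $W$ in the direction $(x,y)$ is

$$\frac{wx^2}4+\frac{uxy}2+\frac{y^2}w\ \ge\ \frac{wx^2}8+\frac{y^2}{2w}=2\,|x\,\partial_u\Phi+y\,\partial_v\Phi|^2.$$

Integrate along the segment from $\tilde\xi$ to $\xi$ and use Jensen's inequality. This proves (15).

Now let $U_t=(u_t,v_t)=(e^{-tA}1_E,e^{-tA}1_F)$. It takes values in $Q$, and its components belong to $\mathcal D(A)$ for $t>0$. Put $H(t)=\int W(U_t)\,d\mu$. The Hessian of $W$ is bounded, and $W$ vanishes to second order at the origin. Hence $H$ is finite and continuous on $[0,\infty)$, and for $t>0$

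$$-H'(t)=\mathcal E_A\big(u_t,\partial_uW(U_t)\big)+\mathcal E_A\big(v_t,\partial_vW(U_t)\big).$$

Split $\Phi$ into its real and imaginary parts. Apply Lemma 2 for $B$ to the first inequality in (15), with both signs of $(u-\tilde u)(v-\tilde v)$. Apply it for $A$ to the second inequality. We obtain

$$2|\mathcal E_B(u_t,v_t)|\le10\,\mathcal E_B(\Phi(U_t))\le10M\,\mathcal E_A(\Phi(U_t))\le-5MH'(t).$$

Since $H\ge0$, the left side of (6) is at most $5MH(0)$. Finally, using $\varepsilon\log(1+1/\varepsilon)\le1$,

$$H(0)\le\mu(F)\Big((1+\varepsilon)\log\big(1+\tfrac1\varepsilon\big)-1\Big)+\frac{\mu(F)+\varepsilon\mu(E)}8\le\mu(F)\Big(\log\frac2\varepsilon+\frac14\Big).$$

As $\log2+1/4<1$, this proves (6). ∎

**Proof of Theorem 2.** The operators $A,B$ have a joint spectral measure on $[0,\infty)^2$. The hypothesis forces it to be concentrated on $\{(x,y):y\le Mx\}$. Thus $\mathcal E_B\le M\mathcal E_A$, with the corresponding inclusion of domains.

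Let $S$ be the bounded self-adjoint operator given by the function equal to $y/x$ for $x>0$ and to $0$ for $x=0$. Then $Bf=SAf$ on $\mathcal D(A_2)$, and

$$\langle Sf,g\rangle=2\int_0^\infty\mathcal E_B(e^{-tA}f,e^{-tA}g)\,dt.$$

For $0<b\le a$,

$$\int_0^a\!\!\int_0^b\frac{dy\,dx}{\max(x,y)}=b\Big(2+\log\frac ab\Big).$$

Write two nonnegative integrable simple functions $f,g$ as positive combinations of indicators of nested sets. Their decreasing rearrangements $f^*,g^*$ are the corresponding combinations of indicators of intervals. By (6) and symmetry,

$$|\langle Sf,g\rangle|\le5M\int_0^\infty\!\!\int_0^\infty\frac{f^*(x)g^*(y)}{\max(x,y)}\,dx\,dy\le5M(p+p')\|f\|_p\|g\|_{p'}.$$

The last step is Hardy's inequality, applied on $\{x<y\}$ and on $\{y<x\}$. Note that $p+p'=pp'$.

For real $f,g$, splitting into positive and negative parts costs a factor $2^{1/p'}2^{1/p}=2$. The operator $S$ is real, so its real and complex $L^p$ norms agree. Hence $\|S\|_{p\to p}\le10pp'M$.

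The identity

$$\big(I-(I+B)^{-1}\big)(I+A)^{-1}=(I+B)^{-1}S\big(I-(I+A)^{-1}\big)$$

extends from $L^2\cap L^p$ to $L^p$. For $f\in\mathcal D(A_p)$ it gives $f=(I+B)^{-1}(f+SAf)$. Thus $f\in\mathcal D(B_p)$ and $Bf=SAf$, which proves (7).

For optimality, take $A=-\Delta$ and $B=-\partial_1^2$ on $\mathbb R^2$, so that $M=1$. The range of $A_p$ is dense, so the best constant is $\|S\|_{p\to p}$. The operator $2S-I$ has symbol $(\xi_1^2-\xi_2^2)/|\xi|^2$, and its $L^p$ norm is $\max(p,p')-1$ by [14]. Therefore $\|S\|_{p\to p}\ge\frac12\max(p,p')-1$. ∎

**Proof of Theorem 3 and Corollary 2.** The operators $I-T$ and $I-R_t$ are commuting Markov generators. By Lemma 1(i), each inequality in (8) compares their $r$-th powers. Theorem 1, with $b=a$ and with $r/a$ in place of $r$, proves Theorem 3.

In Corollary 2 we have $\operatorname{Re}\psi\ge0$, so

$$\tfrac12\min(1,t|\psi|)\le\Big|\frac{t\psi}{1+t\psi}\Big|\le\min(1,t|\psi|).$$

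With Lemma 1(i), this proves the corollary for $p=2$. Apply Theorem 3 from $2$ to $p$ and from $p$ to $2$. ∎

**Proof of Theorem 4.** Formula (9) follows from Corollary 2 and Lemma 3. Lemma 3 also gives $\|(I-R_\tau)f\|_2\le14\|(I-T_h)f\|_2$. Theorem 2 and Lemma 1(i) then give (10). ∎

**Proof of Proposition 2.** By dilation we may take $h=1$. Put $n=2\alpha+2$, $T=T_1$ and $R=R_\tau$, where $\tau=1/(2n)$. By Lemma 1(i), the hypothesis gives $\|(I-R)f\|\le2\kappa\|(I-T)f\|$.

Suppose this holds on $L^1$. For $\delta>0$, the operator $(I-R)((1+\delta)I-T)^{-1}$ then has $L^1$ norm at most $4\kappa$. It is self-adjoint, so it has the same bound in the $L^\infty$ norm. Letting $\delta\to0$, we find in either case that

$$\|f-Rf\|_\infty\le4\kappa\|f-Tf\|_\infty,\qquad f\in C_c^\infty(0,\infty).\tag{16}$$

Fix $\chi\in C_c^\infty(1,2)$ with $\|\chi\|_\infty=1$, and take

$$f(x)=G(x^2),\qquad G(y)=\chi(y/\sqrt n)\,e^{2\pi iy}.$$

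Write $y=x^2$. Both $f$ and $Tf$ vanish unless $y\le C\sqrt n$, and $\|G''\|_\infty\le C$. In this range, (4) together with $\mathbb EY=0$ and $\mathbb EY^2=1/n$ gives

$$Tf(x)=\mathbb EG(y+1-2xY)=G(y+1)+O(y/n)=f(x)+O(n^{-1/2}).$$

On the other hand, uniformly in $x$,

$$\tau l_\alpha f(x)=G'(y)+\frac{2y}nG''(y)=2\pi if(x)+O(n^{-1/2}).$$

Applying $R$ to $(I-\tau l_\alpha)f$ gives $f=(1-2\pi i)Rf+O(n^{-1/2})$. For large $n$ it follows that $\|Rf\|_\infty\le1/2$, so $\|f-Rf\|_\infty\ge1/2$. Now (16) gives $\kappa\ge c\sqrt n$. ∎

**Proof of Theorem 5.** The generators $\Psi$ and $I-l_\alpha$ commute. By Assumption 1, Theorem 1 applies to them in both directions with $q=2$. With Lemma 1(ii), it shows that $\mathcal D(\Psi_p^a)=\mathcal D((-l_\alpha)_p^{s/2})$ and

$$\|g\|_{K,p}\sim\|g\|_p+\|(-l_\alpha)^{s/2}g\|_p.$$

For $t\le1$ we have $\|f-g\|_p+t\|g\|_p\sim\|f-g\|_p+t\|f\|_p$. Hence

$$D_K(f,t)_p\sim\mathcal K_{s/2}(f,t^{2/s})_p+t\|f\|_p,$$

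and (11) follows from (9).

Let $t=\|f\|_p/\gamma$. If $\|g\|_{K,p}\le\gamma$, then $\|f-g\|_p\ge I(f,\gamma)_p$. Otherwise $t\|g\|_{K,p}>\|f\|_p\ge I(f,\gamma)_p$. Thus $I(f,\gamma)_p\le D_K(f,t)_p$, which proves (12).

By (11), the stated condition on the modulus is equivalent to $D_K(f,t)_p=O(t^\theta)$. If this holds, a near-minimizer gives $I(f,Ct^{\theta-1})_p\le Ct^\theta$. Conversely, use $D_K(f,t)_p\le I(f,\gamma)_p+t\gamma$ with $\gamma=t^{\theta-1}$. ∎

**Proof of Corollary 3.** The moment assumptions give $|1-\widehat\nu(\xi)|\le\min(2,|\xi|^2/2)$. By Corollary 2, it remains to decide when

$$|1-\widehat\nu(\xi)|\ge c\min(1,|\xi|^2).\tag{17}$$

The stated condition is clearly necessary. If it holds, then $\widehat\nu(\xi)\ne1$ for $\xi\ne0$, because $\widehat\nu(\xi)=1$ would imply $\widehat\nu(k\xi)=1$ for every integer $k$. Since $1-\widehat\nu(\xi)=|\xi|^2/2+o(|\xi|^2)$ at the origin, (17) follows by compactness.

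In case (i), $\widehat\nu(\xi)=j_{d/2-1}(\sqrt d\,|\xi|)$, and Lemma 3 gives (17) with an absolute constant.

In case (ii), let $\rho=|\xi|>0$ and let $Z$ be the marginal of $\nu$ in the direction $\xi/\rho$. It is log-concave with mean zero and variance one, so its density is at most $1$ (Lemma 5.5 of [15]). Put $\delta=\rho/(4+4\rho)$. The set

$$\{z\in[-2,2]:\operatorname{dist}(\rho z,2\pi\mathbb Z)<\delta\}$$

is covered by at most $1+\rho$ intervals of length $2\delta/\rho$, so its probability is at most $1/2$. Since $\mathbb P(|Z|\le2)\ge3/4$,

$$\operatorname{Re}(1-\widehat\nu(\xi))=\mathbb E(1-\cos\rho Z)\ge\tfrac14(1-\cos\delta).$$

This gives (17) with an absolute constant. ∎

**Proof of Corollary 4.** The operator $M_n$ is a symmetric Markov operator. On the orthogonal polynomials of degree $k$ its eigenvalue is (see [16])

$$m_{n,k}=\prod_{j=0}^{k-1}\Big(1-\frac{\sigma+2j}{n+\sigma+j}\Big)\quad(k\le n),\qquad m_{n,k}=0\quad(k>n).$$

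Thus $(n+\sigma)(1-m_{n,k})\to k(k+\sigma-1)$ as $n\to\infty$. So $e^{-tA}$ is the strong limit of the Markov operators $e^{-t(n+\sigma)(I-M_n)}$, and $A$ is a Markov generator.

Put $x=k(k+\sigma-1)/(n+\sigma)$. For $k\le n$, the sum of the fractions in the product lies between $x/2$ and $x$. For $k>n$ we have $x\ge1$. In both cases

$$1-e^{-x/2}\le1-m_{n,k}\le\min(1,x).$$

Apply Corollary 2. ∎

## 6. Further Discussions

The closest multiplier theorem known to us is that of Bañuelos and Bogdan [17]. For symmetric jump processes it bounds the multiplier $\psi_1/\psi_2$ by $\max(p,p')-1$ when the Lévy measure of $\psi_1$ is dominated by that of $\psi_2$. Theorem 2 has a larger constant of the same order, but needs only $\psi_1\le\psi_2$. The difference matters for approximation. A spherical mean and a resolvent of the Laplacian have mutually singular kernels, so neither Lévy measure dominates the other.

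The theorem of Dore and Venni [18] bounds $B$ by $A+B$ for suitable commuting operators, whereas Theorem 1 bounds $B$ by $A$ alone. Comparisons of stable-like operators were obtained by Zhang [19]. Farkas, Jacob and Schilling [20] studied embeddings between Bessel potential spaces of negative definite functions through multiplier conditions. Corollary 1 replaces such conditions by a pointwise inequality when $1<p<\infty$.

We have not found Theorems 1 and 2 in the literature, but their ingredients have a long history. Theorem 1 combines transference for imaginary powers [21,22] with Stein's interpolation theorem [23]. Interpolation from $L^2$ was used for a particular strong converse inequality in [8]. Proposition 1 follows the heat-flow Bellman method of Nazarov and Volberg [24] and of Carbonaro and Dragičević [25]. Passing through the Dirichlet form of a nonlinear function is in the spirit of the Stroock–Varopoulos inequality [26]. The additional step here is the middle term of (15). It is a squared distance, so the $L^2$ hypothesis can be applied to it.

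Commutativity cannot be omitted from Theorem 1 or Theorem 2. On $\mathbb R^d$, $d\ge5$, let $A=-\Delta$ and let $B$ be multiplication by $|x|^{-2}$. Both are symmetric Markov generators, and $\|Bf\|_2\le C\|Af\|_2$ by Rellich's inequality. However, $Bf\notin L^p$ when $p\ge d/2$ and $f$ is a test function with $f(0)\ne0$.

Theorem 5 answers the question of [3] on higher-order moduli for the kernels of Assumption 1. It does not cover kernels with exponentially decaying transforms. We have not determined whether the lower bound in Proposition 2 has the exact order, or whether the operator $S$ in the proof of Theorem 2 is of weak type $(1,1)$.

## Appendix A

The negative generator of a strongly continuous semigroup of positive contractions on $L^p$, $1<p<\infty$, has a bounded $H^\infty$ calculus on every sector of half-angle greater than $\pi/2$. See [21,22] and Section 10.7 of [27]. We use the following consequence.

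**Proposition A1.** *For $1<p<\infty$ there is a constant $c_p$ such that every Markov generator $A$ satisfies*

$$\|(\delta I+A)^{iy}\|_{p\to p}\le c_p\,e^{\pi|y|},\qquad\delta>0,\ y\in\mathbb R.$$

The transference proof gives a constant depending only on $p$. This uniformity also follows from the qualitative statement: rescale to $\delta=1$ and take the direct sum of a hypothetical sequence of generators with unbounded constants.

**Proposition A2** (Stein [23])**.** *Let $F$ be a bounded continuous function from the strip $0\le\operatorname{Re}z\le1$ to the bounded operators on $L^2$, holomorphic in the interior. Let $1\le p_0,p_1\le\infty$. Suppose that*

$$\|F(j+iy)f\|_{p_j}\le M_j\|f\|_{p_j},\qquad j=0,1,\ y\in\mathbb R,$$

*for all integrable simple $f$. If $0<\theta<1$ and $1/p=(1-\theta)/p_0+\theta/p_1$, then $\|F(\theta)f\|_p\le M_0^{1-\theta}M_1^\theta\|f\|_p$ for all such $f$.*
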